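# LOWER BOUNDS ON NARROWING THE DUALITY GAP OF THE CELIS–DENNIS–TAPIA PROBLEM BY SPLIT CLOSURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive duality gap of the classical Celis–Dennis–Tapia (CDT) problem can always be narrowed by dividing the feasible region with a hyperplane and adding second-order-cone (SOC) constraints on both sides. In dimension two, one hyperplane eliminates the gap. We study how far this technique reaches when all hyperplanes are used simultaneously and the resulting convex relaxation, the split closure, is iterated. Three lower bounds are proved. First, an explicit three-dimensional problem keeps a positive gap after every finite number of rounds. Second, in each dimension $n\ge3$ there are problems on which $n-2$ rounds remove an arbitrarily small fraction of the gap. Third, for each $r$ there is a well-conditioned problem of dimension $4r+1$ whose gap after $r$ rounds is at least $1/(8000r)$. The last bound is optimal up to logarithmic factors: for every classical CDT problem satisfying the Slater condition, the gap after $r$ rounds is $O(\log^2r/r)$, with a constant that depends only on the norms of the data and the Slater margin.

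**Key words.** CDT problem, second-order cone, SDP relaxation, duality gap, disjunctive cuts, split closure

**AMS subject classifications.** 90C20, 90C22, 90C26

## 1. Introduction.

The subject of this paper is the classical Celis–Dennis–Tapia (CDT) problem [8]:

$$
\begin{array}{lll}
(QP)&\text{minimize}&q_0(d)=d^TQ_0d+2b_0^Td+c_0\\
&\text{subject to}&q_1(d)=\|d\|^2-1\le0,\\
&&q_2(d)=d^TQ_1d+2b_1^Td+c_1\le0,
\end{array}\tag{1.1}
$$

where $d\in\mathcal R^n$, $n\ge2$, $Q_0$ is symmetric, and $Q_1\succeq0$. The Slater condition is assumed throughout.

Yuan [20] showed that the Lagrangian Hessian at a global solution may have a negative eigenvalue, so the semidefinite programming (SDP) relaxation of $(QP)$ need not be exact. Ai and Zhang [1] characterized when a gap occurs, and Bienstock [5] proved that the problem is nevertheless polynomially solvable. The relaxation has been strengthened by second-order-cone (SOC) constraints [16, 6], by inequalities derived from the two-variable case [18], by Kronecker product constraints [2], and recently by the Lorentz separable cone [7].

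Another line of work divides the feasible region. Yuan, Wang, Ai, and Shuai [19] cut it by a hyperplane and impose SOC constraints on each side. They proved that every hyperplane crossing a certain open segment narrows a positive gap. They also proved that a suitable hyperplane eliminates the gap when $n=2$ and for a special class with $n=3$, and they asked which hyperplane is best and whether it makes the gap vanish. Divisions have since been used for two balls [12], for a ball with two linear cuts [17], and, with very good numerical results, in the eigenvector branching method of Anstreicher [3]. Saxena, Bonami, and Lee [15] had earlier used such divisions to generate cutting planes for general nonconvex quadratic programs.

To find the limits of the technique, we remove the problem of choosing a hyperplane. In one *round*, we add every linear inequality that is valid on both sides of some hyperplane. The result is called the *split closure*, in analogy with mixed-integer programming [9]. Let $v_r$ be the lower bound after $r$ rounds, so that $v_0$ is the SDP bound. Then $v_1$ is at least the bound given by the best hyperplane in [19], and hence $v_1=v(QP)$ for $n=2$. We prove the following.

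1. For an explicit problem with $n=3$, one has $v_r<v(QP)$ for all $r$ (Theorem 3.3).
2. For every $n\ge3$ and $\varepsilon>0$, some problem with a positive gap satisfies $v_{n-2}-v_0\le\varepsilon\,(v(QP)-v_0)$ (Theorem 4.2). Thus, already for $n=3$, the best hyperplane guarantees no fixed fraction of the gap.
3. Over problems of arbitrary dimension with bounded data and a Slater margin bounded away from zero, the worst value of $v(QP)-v_r$ lies between constant multiples of $1/r$ and $\log^2r/r$ (Theorems 5.1 and 6.4).

To our knowledge, no lower bound on the number of rounds was previously known for the CDT problem. The closest result is the mixed-integer linear program of infinite split rank due to Cook, Kannan, and Schrijver [9]. We borrow from it the idea of protecting a fractional point by mixing it with optimal points. Convergence in the limit is known for mixed-integer split closures [10] and for the successive convex relaxations of Kojima and Tunçel [13]. Our lower bounds concern methods that return to a single convex relaxation after each division. They do not apply to branching trees, and indeed three subproblems solve the examples in results 1 and 3 exactly (Note 6.1).

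Section 2 defines the split closure. Section 3 introduces one family of problems, from which all our examples are drawn, and treats dimension three. Sections 4 and 5 contain the other two lower bounds, and section 6 contains the upper bound.

We write $A\bullet B=\operatorname{tr}AB$. If $g$ is a quadratic form with matrix $G$, then $g\bullet X$ means $G\bullet X$, and a quadratic function of $d$ is identified with its homogenization in $x=(x_0,d)$. The $i$th unit vector is $e_i$. Unmarked norms are Euclidean or spectral, and $v(*)$ is an optimal value.

## 2. Some preliminaries on the split closure.

Let $\Omega$ be the feasible region of $(QP)$, and put

$$
\Gamma:=\{\lambda(1,d)\mid\lambda\ge0,\ d\in\Omega\},\qquad
\mathcal H:=\operatorname{cone}\{xx^T\mid x\in\Gamma\},
$$

$$
K_0:=\{X\succeq0\mid q_1\bullet X\le0,\ q_2\bullet X\le0\}.
$$

A matrix $X$ is *normalized* if $x_0^2\bullet X=1$. Because of the ball constraint, every nonzero matrix of $K_0$ has a normalized positive multiple, and the normalized matrices of $K_0$ form a compact set.

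A *relaxation cone* is a closed convex cone $K$ with $\mathcal H\subseteq K\subseteq K_0$. For a closed cone $K\subseteq K_0$, let $v(K)$ be the minimum of $q_0\bullet X$ over its normalized matrices. For $a\in\mathcal R^{n+1}$, set

$$
K(a):=\{X\in K\mid Xa\in\Gamma\}.
$$

The condition $Xa\in\Gamma$ is exactly the pair of SOC constraints in [19, (5.3)]. So $K_0(a)$ and $K_0(-a)$ define the two subproblems that [19] associates with the hyperplane $a^Tx=0$.

**Definition 2.1.** *The split closure of a relaxation cone $K$ is*

$$
S(K):=\bigcap_{a\in\mathcal R^{n+1}}\big(K(a)+K(-a)\big).
$$

*We put $K_{r+1}:=S(K_r)$ and $v_r:=v(K_r)$.*

Call $X$ *one-sided for $a$* if $Xa\in\Gamma\cup(-\Gamma)$.

**Proposition 2.2.** *Let $K$ be a relaxation cone.*

(i) *Suppose that, for every $a$, the matrix $X$ is a sum of an element of $\mathcal H$ and of matrices in $K$ that are one-sided for $a$. Then $X\in S(K)$.*

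(ii) *$S(K)$ is a relaxation cone contained in $K$, and $v(S(K))\ge\min\{v(K(a)),v(K(-a))\}$ for every $a$.*

*Proof.* The convex cone $K(a)+K(-a)$ contains all matrices of $K$ that are one-sided for $a$. These include $xx^T$ for $x\in\Gamma$, because $xx^Ta=(a^Tx)x$. This proves (i) and $\mathcal H\subseteq S(K)$. A sum of two closed cones of positive semidefinite matrices is closed, so $S(K)$ is closed. Finally, a normalized matrix of $S(K)$ is a convex combination of normalized matrices of $K(a)\cup K(-a)$, which gives the rest of (ii). ∎

*Note 2.1.* The operator $S$ is monotone. Consider any method that starts from $K_0$ and repeatedly adds inequalities valid for $K(a)\cup K(-a)$, where $K$ is its current relaxation. After $r$ steps its bound is at most $v_r$, however the hyperplanes are chosen. This covers cuts from the two-term secant disjunctions of [15], since $Xa\in\Gamma$ implies $w^TXa\ge0$ for every linear function $w^Tx$ that is nonnegative on $\Gamma$.

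## 3. A duality gap that is never eliminated.

Let $m=n-1$, and choose $t_1,\dots,t_m>0$ and $\kappa_1,\kappa_2\in(0,1)$. We use homogeneous coordinates $x=(p,s,z)\in\mathcal R\times\mathcal R\times\mathcal R^m$ with $x_0=p+s$, and define

$$
f=ps-\sum_it_iz_i^2,\qquad
g_1=f+\kappa_1\big(p^2-\|z\|^2\big),\qquad
g_2=f+\kappa_2\Big(s^2-\sum_it_i^2z_i^2\Big).
$$

Consider the problem

$$
\text{minimize } f\quad\text{subject to}\quad g_1\ge0,\quad g_2\ge0,\quad p+s=1.\tag{3.1}
$$

On $p+s=1$ one has

$$
g_1=p-(1-\kappa_1)p^2-\sum_i(t_i+\kappa_1)z_i^2,\qquad
g_2=s-(1-\kappa_2)s^2-\sum_i(t_i+\kappa_2t_i^2)z_i^2.
$$

Thus the constraints define two nondegenerate ellipsoids with the common interior point $(\frac12,\frac12,0)$, and

$$
\Gamma=\{x\mid p\ge0,\ s\ge0,\ g_1(x)\ge0,\ g_2(x)\ge0\}.
$$

An affine change of variables brings (3.1) into the form (1.1). Definition 2.1 is invariant under such a change, so we keep the coordinates $(p,s,z)$ and write $a=(a_p,a_s,a_z)$ with $a_z=(a_1,\dots,a_m)$.

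When $\kappa_1=\kappa_2=\frac12$, the substitution $d_n=s$, $d_i=\sqrt{2t_i+1}\,z_i$ gives $q_1=-2g_1$, $q_2=-2g_2$, and

$$
q_0=d_n-d_n^2-\sum_{i\le m}\frac{t_i}{2t_i+1}d_i^2,\qquad
q_2=(d_n-1)^2+\sum_{i\le m}\frac{t_i(t_i+2)}{2t_i+1}d_i^2-1.\tag{3.2}
$$

For arbitrary reals $\alpha_1,\alpha_2,\beta_1,\beta_2$, direct expansion gives

$$
\begin{aligned}
\Big(\frac{\alpha_1\alpha_2}{\kappa_1}+\frac{\beta_1\beta_2}{\kappa_2}+\alpha_1\beta_2+\alpha_2\beta_1\Big)f
={}&\frac{\alpha_1\alpha_2}{\kappa_1}g_1+\frac{\beta_1\beta_2}{\kappa_2}g_2-(\alpha_1p-\beta_1s)(\alpha_2p-\beta_2s)\\
&+\sum_i(\alpha_1-\beta_1t_i)(\alpha_2-\beta_2t_i)z_i^2.
\end{aligned}\tag{3.3}
$$

**Lemma 3.1.** *The optimal value of (3.1) is $0$. It is attained on the rays through $(1,0,0)$, $(0,1,0)$, and $(1,t,u)$, where $u$ is any unit vector supported on $\{i\mid t_i=t\}$. Moreover, $v_0=-1/D$ with $D=\kappa_1^{-1}+\kappa_2^{-1}-2$, and this value is attained at*

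$$
Y:=\frac1D\begin{bmatrix}\kappa_1^{-1}&-1\\-1&\kappa_2^{-1}\end{bmatrix}\oplus O_{m\times m}.\tag{3.4}
$$

*Proof.* Suppose $x\in\Gamma$ and $f(x)<0$. Then $p^2>\|z\|^2$ and $s^2>\sum t_i^2z_i^2$. The Cauchy–Schwarz inequality gives $ps>\sum t_iz_i^2$, a contradiction. The listed points belong to $\Gamma$ and satisfy $f=0$.

Taking $\alpha_1=\alpha_2=1$ and $\beta_1=\beta_2=-1$ in (3.3) shows that $D\,(f\bullet X)\ge-1$ for normalized $X\in K_0$. The matrix $Y$ is positive semidefinite and normalized, with $g_1\bullet Y=g_2\bullet Y=0$ and $f\bullet Y=-1/D$. ∎

*Example 3.2.* For $t_1=\frac12$, $t_2=2$, and $\kappa_1=\kappa_2=\frac12$, the problem is

$$
\begin{array}{ll}
\text{minimize}&d_3-\frac14d_1^2-\frac25d_2^2-d_3^2\\[2pt]
\text{subject to}&d_1^2+d_2^2+d_3^2\le1,\\[2pt]
&\frac58d_1^2+\frac85d_2^2+(d_3-1)^2\le1.
\end{array}
$$

Here $v(QP)=0$ and $v_0=-\frac12$.

The next theorem shows that the split closure cannot eliminate a gap on this example, even if the initial relaxation has been strengthened by other means.

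**Theorem 3.3.** *For Example 3.2 there is a constant $c>0$ such that every relaxation cone $K$ satisfies*

$$
v(S(K))\le-c\,v(K)^2.
$$

*In particular, $v_r<v(QP)$ for every $r$.*

*Proof.* For $0<h\le\frac12$, consider twelve points arranged in six clusters. Two clusters are

$$
\{(1,4h^2,\pm he_i)\mid i=1,2\}\quad\text{and}\quad\{(4h^2,1,\pm he_i)\mid i=1,2\}.
$$

The other four are the single points $(1,t_i,\pm e_i)$, at which $f=0$. At the first eight points $f=(4-t_i)h^2\le4h^2$. These points lie in $\Gamma$ because $4-t_i\ge\frac12\max\{1,t_i^2\}$.

We claim that, whenever $\|a\|_\infty=1$, there are points $x,x'$ in different clusters such that

$$
(a^Tx)(a^Tx')>0,\qquad |a^Tx|\ge h/10,\qquad|a^Tx'|\ge h/10.\tag{3.5}
$$

*Case 1. $|a_i|\ge\frac1{10}$ for some $i\in\{1,2\}$.* Each of the three pairs $(1,4h^2,\pm he_i)$, $(4h^2,1,\pm he_i)$, $(1,t_i,\pm e_i)$ contains a point with $|a^Tx|\ge h/10$. Two of these three values have the same sign.

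*Case 2. $|a_1|,|a_2|<\frac1{10}$.* Then $\max\{|a_p|,|a_s|\}=1$. Put $\omega_i=a_p+t_ia_s$. Since $a_p=(4\omega_1-\omega_2)/3$ and $a_s=2(\omega_2-\omega_1)/3$, we have $|\omega_i|\ge\frac35$ for some $i$. The two points $(1,t_i,\pm e_i)$ then satisfy (3.5). This proves the claim.

As $h\to0$, the clusters converge to points on six different rays of $\Gamma$. Since $\Omega$ is strictly convex, the sum of any two of these limits lies in $\operatorname{int}(\Gamma)$. Hence there are $h_0\in(0,\frac12]$ and $\rho>0$ such that, for $h\le h_0$ and $x,x'$ in different clusters, $\Gamma$ contains the closed ball of radius $\rho$ around $x+x'$. By compactness, there is $\mu>0$ such that $10\mu\|Xa\|\le\rho$ for all normalized $X\in K_0$ and $\|a\|_\infty=1$.

Let $\gamma=-v(K)\in[0,\frac12]$. We may assume $\gamma>0$. Take a normalized $X\in K$ with $f\bullet X=-\gamma$, and for $h\le h_0$ set

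$$
X':=\mu hX+\sum xx^T,
$$

where the sum runs over the twelve points. Given $a$ with $\|a\|_\infty=1$, choose $x,x'$ by (3.5). Replacing $a$ by $-a$ if necessary, assume $a^Tx>0$. The matrix

$$
Z:=\mu hX+\frac h{10\,a^Tx}\,xx^T+\frac h{10\,a^Tx'}\,x'x'^T
$$

belongs to $K$, and

$$
X'-Z\in\mathcal H,\qquad Za=\frac h{10}\,(x+x'+10\mu Xa)\in\Gamma.
$$

By Proposition 2.2(i), $X'\in S(K)$.

Finally, $f\bullet X'\le-\mu h\gamma+32h^2$ and $0<x_0^2\bullet X'\le\mu+108$. Take $h=\nu\gamma$ with $\nu=\min\{h_0,\mu/64\}$. Then $f\bullet X'\le-\mu\nu\gamma^2/2$, and normalizing $X'$ completes the proof. ∎

## 4. Narrowing by an arbitrarily small fraction.

In this section the numbers $t_i$ lie on widely separated scales, and each new scale protects the SDP solution for one more round. We first work in the limit where $\kappa_2\to0$ and $\kappa_1/\kappa_2\to0$. There $g_1$ and $g_2$ tend to $f$, and $Y$ tends to $W:=\operatorname{diag}(1,0,\dots,0)$.

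Let $m\ge2$ and $t_i=\lambda^{m-i}$, where $0<\lambda\le\frac12$. Define

$$
Z_k:=\{z\mid z_i\in\{\pm1\}\ (i<k),\ \ z_k\in\{\pm1,\pm2\},\ \ z_i=0\ (i>k)\},
$$

$$
s(z):=\sum_it_iz_i^2,\qquad x(z):=(1,s(z),z).
$$

Then $t_k\le s(z)\le5t_k$ on $Z_k$. For $F\subseteq Z_k$ and weights $\eta_i>0$, put

$$
B(F):=\frac1{|Z_k|}\sum_{z\in F}x(z)x(z)^T,\qquad Y_k:=W+\sum_{i\le k}\eta_iB(Z_i).
$$

Let $C$ be the open cone $\{x\mid p>0,\ f(x)>0\}$.

**Lemma 4.1.** *For every $\eta\in(0,1)$ one can choose $\lambda$ and weights with $\sum_i\eta_i\le\eta$ so that the following holds. If $1\le k<m$ and $(a_p,a_s,a_1,\dots,a_{k+1})\ne0$, then some $F\subseteq Z_{k+1}$ satisfies*

$$
\big(Y_k+\eta_{k+1}B(F)\big)a\in C\cup(-C).\tag{4.1}
$$

*Proof.* Fix $k$. The rows and columns of the coordinates $z_i$, $i>k+1$, vanish in all matrices involved, so we drop them. Rescale by $s'=s/t_{k+1}$ and $a_s'=t_{k+1}a_s$, and write $A=(a_s',a_1,\dots,a_{k+1})$. In these coordinates,

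$$
C=\Big\{p>0,\ \ ps'>z_{k+1}^2+\sum_{j\le k}\lambda^{k+1-j}z_j^2\Big\}.
$$

The point $x(z)$ satisfies $|s'-z_{k+1}^2|\le2\lambda$ for $z\in Z_{k+1}$, and $0<s'\le5\lambda$ for $z\in Z_i$, $i\le k$.

For $\|A\|=1$, define

$$
\ell_A(z):=a_s'z_{k+1}^2+\sum_{j\le k+1}a_jz_j,\qquad
w(A,F):=\frac1{|Z_{k+1}|}\sum_{z\in F}\ell_A(z)\,(1,z_{k+1}^2,z).
$$

There are two points of $Z_{k+1}$, with different values of $z_{k+1}$, at which $\ell_A$ has the same strict sign. Indeed, if $(a_s',a_{k+1})\ne0$, then $a_s'\zeta^2+a_{k+1}\zeta$ vanishes at no more than one of $\zeta=\pm1,\pm2$. It therefore has the same strict sign at two of them, and $z_1,\dots,z_k$ can be chosen so that $\sum_{j\le k}a_jz_j$ does not have the opposite sign. If $(a_s',a_{k+1})=0$, choose $z_1,\dots,z_k$ to make that sum positive.

For the set $F$ of these two points, one of $\pm w(A,F)$ satisfies $p>0$ and $ps'-z_{k+1}^2>0$. There are finitely many sets $F$, and $A$ ranges over a compact sphere. So $F$ can be chosen to keep both quantities above a positive constant that depends only on $m$. The vectors $w(A,F)$ are also bounded in terms of $m$. Consequently, there is $\rho=\rho(m)\in(0,1)$ such that, for $\lambda\le\rho$ and this choice of $F$,

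$$
\|x-w(A,F)\|\le\rho\ \Longrightarrow\ x\in C\cup(-C).\tag{4.2}
$$

Suppose that $\eta_m\le1$ and $\eta_i\le\eta_{i+1}/2$ for all $i<m$, so that $\sum_{i\le k}\eta_i\le2\eta_k$. Since $\|Wa\|=|a_p|$, there is $R=R(m)\ge1$ such that, for $\|A\|=1$ and $|a_p|\le1$,

$$
\big\|\big(Y_k+\eta_{k+1}B(F)\big)a-\eta_{k+1}w(A,F)\big\|\le R\,(|a_p|+\eta_k+\lambda).\tag{4.3}
$$

Now choose the parameters. Put $\eta_m=\eta/2$, and then

$$
\beta_k=\frac{\rho\,\eta_{k+1}}{3R},\qquad\eta_k=\frac{\beta_k^2}{200}\quad(k=m-1,\dots,1),\qquad\lambda=\frac{\beta_1}{10}.
$$

These values meet all the requirements above. We verify (4.1) in two cases.

*Case 1. $|a_p|\le\beta_k\|A\|$.* Scale $a$ so that $\|A\|=1$. The right-hand side of (4.3) is at most $3R\beta_k=\rho\eta_{k+1}$, so (4.2) gives (4.1).

*Case 2. $|a_p|>\beta_k\|A\|$.* Scale $a$ so that $a_p=1$, and take $F=\emptyset$. On $Z_i$, $i\le k$, one has $|a_s's'|\le5\lambda/\beta_k\le\frac12$. Let $E_i$ denote averaging over $Z_i$. This set is invariant under changing the sign of any coordinate, so the components of $Y_ka$ satisfy

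$$
\begin{aligned}
(Y_ka)_p&=1+\sum_{i\le k}\eta_iE_i[1+a_s's']\ge1,\\
(Y_ka)_{s'}&=\sum_{i\le k}\eta_iE_i[s'(1+a_s's')]\ge\lambda\eta_k/2,\\
|(Y_ka)_{z_j}|&=|a_j|\sum_{i\le k}\eta_iE_i[z_j^2]\le8\eta_k|a_j|\qquad(j\le k).
\end{aligned}
$$

The $z_{k+1}$-component is zero. Since $64\lambda\eta_k^2\|A\|^2\le64\lambda\eta_k^2/\beta_k^2<\lambda\eta_k/2$, we obtain $Y_ka\in C$. ∎

**Theorem 4.2.** *For every $n\ge3$ and $\varepsilon>0$, there is an $n$-dimensional classical CDT problem, with two nondegenerate ellipsoids, the Slater condition, and a positive duality gap, such that*

$$
v_{n-2}-v_0\le\varepsilon\,\big(v(QP)-v_0\big).
$$

*Proof.* Let $m=n-1$, take $0<\eta<1/(2m+6)$, and fix the parameters of Lemma 4.1. Consider (3.1) with $\kappa_2=\kappa$ and $\kappa_1=\kappa^2$. Replace $W$ by $Y$, and replace each $x(z)$ by

$$
x^\kappa(z):=\big(1,\ s(z)+\kappa_1\|z\|^2,\ z\big).
$$

Denote the resulting matrices by $B^\kappa(F)$ and $Y_k^\kappa$. They converge to $B(F)$ and $Y_k$ as $\kappa\to0$.

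At $x^\kappa(z)$ one has $f=\kappa_1\|z\|^2$ and $g_1=\kappa_1$. Also $g_2\ge0$, because $z$ is integral and hence $s(z)^2\ge\sum t_i^2z_i^4\ge\sum t_i^2z_i^2$. Thus $B^\kappa(F)\in\mathcal H$ and $Y_1^\kappa\in K_0$.

Let $(a_p,a_s,a_1,\dots,a_{k+1})$ range over the unit sphere. By Lemma 4.1 and compactness, $F$ and a sign can be chosen so that $p$ and $f$ exceed a fixed positive constant at the vector in (4.1). Moreover, $g_1$ and $g_2$ tend to $f$ uniformly on bounded sets. So, for all sufficiently small $\kappa$, every such $a$ admits an $F$ for which $Y_k^\kappa+\eta_{k+1}B^\kappa(F)$ is one-sided. If these components of $a$ all vanish, then $Y_k^\kappa a=0$ and $F=\emptyset$ works.

Proposition 2.2(i) now shows that $Y_k^\kappa\in K_{k-1}$ implies $Y_{k+1}^\kappa\in K_k$. Hence $Y_m^\kappa\in K_{n-2}$.

On every $Z_k$ one has $\|z\|^2\le m+3$. For small $\kappa$, also $D\kappa_1\le2$ and $p+s\le7$ at all the points $x^\kappa(z)$. Therefore

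$$
f\bullet Y_m^\kappa\le-\frac{1-2(m+3)\eta}D,\qquad x_0^2\bullet Y_m^\kappa\le1+49\eta.
$$

Since $v_0=-1/D$, it follows that

$$
v_{n-2}\le\frac{1-2(m+3)\eta}{1+49\eta}\,v_0.
$$

As $v(QP)=0$, a sufficiently small $\eta$ proves the theorem. ∎

## 5. A lower bound on the rate of narrowing.

The gaps in Theorem 4.2 are small compared with the data. The problems in this section have uniformly bounded data, a fixed Slater margin, and an initial gap of $\frac12$.

**Theorem 5.1.** *For every integer $r\ge1$, there is a problem of the form (3.2), with $n=4r+1$ and all $t_i\in[\frac12,2]$, such that*

$$
v(QP)-v_r\ge\frac1{8000\,r}.
$$

*For this problem $\|Q_0\|=1$, $\|b_0\|=\frac12$, $\frac58I\preceq Q_1\preceq\frac85I$, and $q_1=q_2=-\frac34$ at $d=e_n/2$.*

The proof follows a random walk on mixtures of two sets of optimal solutions. Each round costs one step of the walk and one dimension from each set.

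*Proof.* Choose an even integer $N$ with $10r\le N^2\le27r$, which is possible because $\sqrt{27}-\sqrt{10}>2$. Put

$$
\sigma=\frac1{6N},\qquad\tau_\pm=\frac12\pm\sigma,\qquad t_\pm=\frac{\tau_\pm}{1-\tau_\pm}\in\Big[\frac12,2\Big].
$$

Divide the coordinates of $z$ into two blocks of size $2r$. Set $t_i=t_-$ on the first block and $t_i=t_+$ on the second, and let $\kappa_1=\kappa_2=\frac12$. The assertions about the data follow from (3.2). Here $D=2$ and $f\bullet Y=-\frac12$.

Let $U$ be a subspace of one block, of dimension $k\ge1$, and let $\tau$ be the value $\tau_\pm$ of that block. For an orthonormal basis $u_1,\dots,u_k$ of $U$, let $V(U)$ be the average of $xx^T$ over the $2k$ optimal solutions $x=(1-\tau,\tau,\pm(1-\tau)u_j)$. Thus

$$
V(U)=\begin{bmatrix}1-\tau\\\tau\end{bmatrix}\begin{bmatrix}1-\tau\\\tau\end{bmatrix}^T\oplus\frac{(1-\tau)^2}k\,\Pi_U,
$$

where $\Pi_U$ is the orthogonal projection onto $U$. This matrix is normalized, lies in $\mathcal H$, and satisfies $f\bullet V(U)=0$. If $U'\subset U$ has dimension $k-1\ge1$, then

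$$
V(U)-\frac{k-1}k\,V(U')\in\mathcal H.\tag{5.1}
$$

For a pair $\mathbf U=(U_-,U_+)$ of subspaces of the two blocks and an integer $0\le i\le N$, define

$$
X(\mathbf U,i,\theta):=\Big(1-\frac iN\Big)V(U_-)+\frac iN\,V(U_+)+\theta\sin\Big(\frac{\pi i}N\Big)Y.
$$

Put $\theta_j:=\sigma^2\,\frac r{r+j}\cos^j(\pi/N)$. We prove by induction on $j=0,\dots,r$ that

$$
X(\mathbf U,i,\theta_j)\in K_j\quad\text{for all } i,\text{ whenever }\dim U_-=\dim U_+=r+j.\tag{5.2}
$$

This holds for $j=0$ because $Y\in K_0$. Assume it for some $j<r$, let $\dim U_\pm=k=r+j+1$, and fix $a$. Choose subspaces $U'_\pm\subset U_\pm$ of dimension $k-1$ orthogonal to $a_z$. Then

$$
X_i:=X(\mathbf U',i,\theta_j)\in K_j,
$$

and the $z$-components of $X_ia$ vanish. So $X_i$ is one-sided as soon as the $p$- and $s$-components of $X_ia$ do not have opposite signs.

We claim that this fails for at most one index $i$. If $a_p=a_s$, both components are positive multiples of $a_p$. Otherwise, scale $a$ so that $(a_p,a_s)=(-\alpha,1-\alpha)$. The distribution with weights $1-i/N$ and $i/N$ on $\tau_-$ and $\tau_+$ has mean

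$$
\mu_i=\tau_-+12\sigma^2i\in\Big[\frac13,\frac23\Big]
$$

and variance $\omega_i\le\sigma^2$. With $\vartheta=\theta_j\sin(\pi i/N)\le\sigma^2$, formula (3.4) gives

$$
\begin{aligned}
(X_ia)_p&=\Big(1-\mu_i+\frac\vartheta2\Big)(\mu_i-\alpha)-\omega_i-\frac{1+\mu_i}2\,\vartheta,\\
(X_ia)_s&=\Big(\mu_i+\frac\vartheta2\Big)(\mu_i-\alpha)+\omega_i+\Big(1-\frac{\mu_i}2\Big)\vartheta.
\end{aligned}
$$

In each line the coefficient of $\mu_i-\alpha$ is at least $\frac13$, and the other terms total at most $2\sigma^2$ in absolute value. Hence $X_i$ is one-sided if $|\mu_i-\alpha|\ge6\sigma^2$. The means are spaced $12\sigma^2$ apart, which proves the claim.

For $0<i<N$, the matrix $\tilde X:=X(\mathbf U',i,\theta_j\cos(\pi/N))$ has the two representations

$$
\tilde X=\frac12X_{i-1}+\frac12X_{i+1}
=\cos\Big(\frac\pi N\Big)X_i+\Big(1-\cos\frac\pi N\Big)X(\mathbf U',i,0),
$$

where $X(\mathbf U',i,0)\in\mathcal H$. By the claim, either $X_i$ is one-sided or both $X_{i-1}$ and $X_{i+1}$ are. By (5.1),

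$$
X(\mathbf U,i,\theta_{j+1})-\frac{k-1}k\,\tilde X\in\mathcal H.
$$

Since $a$ was arbitrary, Proposition 2.2(i) gives $X(\mathbf U,i,\theta_{j+1})\in K_{j+1}$. For $i=0$ and $i=N$ the matrix already lies in $\mathcal H$. This proves (5.2).

Apply (5.2) with $j=r$, $i=N/2$, and the two full blocks. Since $\cos^r(\pi/N)\ge1-r\pi^2/(2N^2)\ge\frac12$, we have $\theta_r\ge\sigma^2/4\ge1/(3888r)$. Therefore

$$
v_r\le-\frac{\theta_r}{2(1+\theta_r)}\le-\frac1{8000\,r},
$$

while $v(QP)=0$. ∎

## 6. An upper bound for all classical CDT problems.

We return to the general problem (1.1). Define

$$
\delta:=-\min_{\|d\|\le1}q_2(d)>0,\qquad
\bar y:=\frac{4(\|Q_0\|+\|b_0\|)}\delta,\qquad
L:=\|Q_0\|+\bar y\,\|Q_1\|,\tag{6.1}
$$

and let $H(y):=Q_0+y_1I+y_2Q_1$. A normalized $X\in K_0$ can be written as

$$
X=\begin{bmatrix}1&\bar d^T\\\bar d&\bar d\bar d^T+\Sigma(X)\end{bmatrix},\qquad
\Sigma(X)\succeq0,\qquad\|\bar d\|^2+\operatorname{tr}\Sigma(X)\le1.
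$$

We first show that the rounds reduce a weighted sum of variances. The argument is analogous to the variance reduction by conditioning used in [4].

**Lemma 6.1.** *Let $P=\sum_j\omega_ju_ju_j^T$ be a finite sum with $\omega_j\ge0$ and $\|u_j\|=1$, and let $\Lambda=\sum_j\sqrt{\omega_j}$. For $r\ge1$, every normalized $X\in K_r$ is a convex combination $\sum_l\pi_lX_l$ of normalized matrices of $K_0$ such that*

$$
\sum_l\pi_l\,P\bullet\Sigma(X_l)\le4\Lambda^2/r.
$$

*Proof.* Assume $\Lambda>0$. Choose $j$ maximizing $\sqrt{\omega_j}\,u_j^T\Sigma(X)u_j$. This maximum is at least $P\bullet\Sigma(X)/\Lambda$.

Let $a$ represent the function $\ell(d)=u_j^T(d-\bar d)$. Write $X=\pi_+X_++\pi_-X_-$ with normalized $X_\pm\in K_{r-1}(\pm a)$, omitting a term of weight zero. Let $\bar d_\pm$ be the corresponding means. Since $2\mp\ell\ge0$ on $\Omega$, the SOC constraints give $\ell^2\bullet X_\pm\le\pm2\ell(\bar d_\pm)$. Hence

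$$
u_j^T\Sigma(X)u_j=\ell^2\bullet X\le2\Big(\sum_\pm\pi_\pm\,\ell(\bar d_\pm)^2\Big)^{1/2}.
$$

On the other hand,

$$
\Sigma(X)-\sum_\pm\pi_\pm\Sigma(X_\pm)=\sum_\pm\pi_\pm(\bar d_\pm-\bar d)(\bar d_\pm-\bar d)^T.
$$

Taking the inner product with $P\succeq\omega_ju_ju_j^T$ yields

$$
\sum_\pm\pi_\pm\,P\bullet\Sigma(X_\pm)\le P\bullet\Sigma(X)-\frac{(P\bullet\Sigma(X))^2}{4\Lambda^2}.
$$

Repeat this step on each new matrix, for $r$ generations. Let $\phi_k$ be the weighted average of $P\bullet\Sigma$ in generation $k$. Jensen's inequality gives $0\le\phi_{k+1}\le\phi_k-\phi_k^2/(4\Lambda^2)$. So either $\phi_r=0$, or $1/\phi_{k+1}\ge1/\phi_k+1/(4\Lambda^2)$ for all $k<r$. In both cases $\phi_r\le4\Lambda^2/r$. ∎

The next lemma identifies weights that control the gap. Its proof combines the rank argument of Pataki [14] with a version of Yuan's observation [20] on the Lagrangian Hessian.

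**Lemma 6.2.** *Let $P\succeq0$. Suppose that $H(y)+P\succ0$ for every $y\ge0$ such that $y_2\le\bar y$ and $H(y)$ has at most one negative eigenvalue. Then every normalized $X\in K_0$ satisfies*

$$
q_0\bullet X+P\bullet\Sigma(X)\ge v(QP).
$$

*Proof.* The left-hand side is concave in $X$, so it attains its minimum at an extreme point $X$ of the normalized part of $K_0$. It suffices to show that this $X$ has rank one.

By extremality, no nonzero symmetric matrix whose range lies in that of $X$ is annihilated by $x_0^2$ and all the active constraints. Thus $\operatorname{rank}X\le2$. Suppose that the rank is two. Then $\Sigma(X)=\xi\xi^T$ with $\xi\ne0$, both constraints are active, and the restrictions of $q_1,q_2$ to the line $\{\bar d+\tau\xi\}$ are linearly independent.

The pair $(\bar d,\xi)$ minimizes $F(d,w):=q_0(d)+w^T(Q_0+P)w$ subject to

$$
G_1(d,w):=q_1(d)+\|w\|^2\le0,\qquad G_2(d,w):=q_2(d)+w^TQ_1w\le0.
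$$

Since both constraints are active, $q_i(\bar d+\tau\xi)=\alpha_i(\tau^2-1)+\beta_i\tau$, where the two vectors $(\alpha_i,\beta_i)$ are independent. The derivatives of $G_i$ along $(0,\xi)$ and $(\xi,0)$ are $2\alpha_i$ and $\beta_i$. So the constraint gradients are independent.

The first- and second-order necessary conditions give multipliers $y\ge0$ such that

$$
(H(y)+P)\,\xi=0\tag{6.2}
$$

and $H(y)\oplus(H(y)+P)$ is positive semidefinite on the tangent space, which has codimension two. The vector $(0,\xi)$ lies in the kernel of this matrix. It is not tangent, because $\alpha_1=\|\xi\|^2>0$. Hence the matrix is positive semidefinite on a hyperplane, and $H(y)$ has at most one negative eigenvalue.

Choose $d_0$ in the unit ball with $q_2(d_0)=-\delta$. The convexity of the $G_i$ and stationarity give

$$
\begin{aligned}
\delta y_2&\le\sum_iy_i\big(G_i(\bar d,\xi)-G_i(d_0,0)\big)\le-\nabla F(\bar d,\xi)^T(\bar d-d_0,\xi)\\
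&=-2(Q_0\bar d+b_0)^T(\bar d-d_0)-2\xi^T(Q_0+P)\xi\le4(\|Q_0\|+\|b_0\|).
\end{aligned}
$$

The last step uses $P\succeq0$ and $\|\bar d\|^2+\|\xi\|^2=1$. Thus $y_2\le\bar y$, so $H(y)+P\succ0$. This contradicts (6.2). ∎

**Lemma 6.3.** *For every integer $J\ge0$, there is a matrix $P$ as in Lemma 6.1, with $\Lambda\le(J+3)\sqrt L$, such that*

$$
H(y)+P\succeq-2^{-J}L\,I
$$

*whenever $0\le y_2\le\bar y$ and $H(y)$ has at most one negative eigenvalue.*

*Proof.* For $\theta\in[0,1]$, let $\lambda_1(\theta)\le\lambda_2(\theta)$ be the two smallest eigenvalues of $Q_0+\theta\bar yQ_1$, and put

$$
G(\theta):=Q_0+\theta\bar yQ_1-\lambda_2(\theta)I.
$$

This matrix has at most one negative eigenvalue. If $H(y)$ has at most one negative eigenvalue and $y_2=\theta\bar y$, then $H(y)\succeq G(\theta)$. So it suffices to bound $G(\theta)+P$.

Both $\lambda_1$ and $\varphi:=\lambda_1+\lambda_2$ are minima of affine functions of $\theta$ by Fan's principle [11], and hence are concave. Also $\varphi$ is $2L$-Lipschitz. For an interval $T=[\alpha,\beta]\subseteq[0,1]$, define

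$$
\omega_T:=\tfrac14(\beta-\alpha)\big(\varphi'_+(\alpha)-\varphi'_-(\beta)\big).
$$

On $T$, the concave function $\varphi$ exceeds its chord by at most $\omega_T$. The same is true of $\lambda_2=\varphi-\lambda_1$. Therefore

$$
G(\alpha)+P\succeq0,\quad G(\beta)+P\succeq0\quad\Longrightarrow\quad G(\theta)+P\succeq-\omega_TI\quad(\theta\in T).\tag{6.3}
$$

The slope of $\varphi$ decreases by at most $4L$ in total. So the dyadic intervals of length $2^{-j}$ satisfy

$$
\omega_T\le2^{-j}L,\qquad\sum_T\sqrt{\omega_T}\le\sqrt L,\tag{6.4}
$$

the second bound by the Cauchy–Schwarz inequality.

Start with two rank-one terms in $P$, each of weight at most $2L$, that make $G(0)+P$ and $G(1)+P$ positive semidefinite. They contribute at most $3\sqrt L$ to $\Lambda$.

For $j=0,\dots,J-1$, visit the midpoint $\theta$ of each dyadic interval $T$ of length $2^{-j}$. The current matrix $G(\theta)+P$ has at most one negative eigenvalue, and by (6.3) this eigenvalue is at least $-\omega_T$. Add $\omega_Tuu^T$ to $P$, where $u$ is a unit eigenvector for the smallest eigenvalue. This makes $G(\theta)+P$ positive semidefinite and preserves that property at all earlier points.

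By (6.4), each value of $j$ adds at most $\sqrt L$ to $\Lambda$. Applying (6.3) and (6.4) to the intervals of length $2^{-J}$ completes the proof. ∎

**Theorem 6.4.** *Let $(QP)$ be a classical CDT problem satisfying the Slater condition, and let $L$ be given by (6.1). Then, for every $r\ge1$,*

$$
v(QP)-v_r\le\frac{5L\,(\log_2r+4)^2}r.
$$

*Proof.* Take $P$ from Lemma 6.3 with $J=\lceil\log_2r\rceil$. Apply Lemma 6.2 to $P+(2^{-J}L+\varepsilon)I$ and let $\varepsilon\downarrow0$. Since $\operatorname{tr}\Sigma(X)\le1$, every normalized $X\in K_0$ satisfies

$$
q_0\bullet X\ge v(QP)-P\bullet\Sigma(X)-L/r.
$$

Average this inequality over the decomposition that Lemma 6.1 gives for an optimal matrix of $K_r$. The result is $v(QP)-v_r\le(4(J+3)^2+1)L/r$, which implies the theorem. ∎

The problems of Theorem 5.1 have $\delta=1$ and $L\le11$. Combining the two theorems gives the worst-case rate up to a factor of order $\log^2r$.

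**Corollary 6.5.** *Let $\Delta_r$ be the supremum of $v(QP)-v_r$ over all classical CDT problems, of any dimension, that satisfy the Slater condition and $L\le11$. Then, for every $r\ge1$,*

$$
\frac1{8000\,r}\le\Delta_r\le\frac{55\,(\log_2r+4)^2}r.
$$

*Note 6.1.* More can be said about the family (3.2). Put $\tau_i=t_i/(1+t_i)$, and let $0\le\alpha_1\le\alpha_2\le1$ be such that no $\tau_i$ lies strictly between $\alpha_1$ and $\alpha_2$. Identity (3.3) with $\beta_j=1-\alpha_j$ gives a constant $c\ge1$ such that

$$
c\,(q_0\bullet X)\ge\big((d_n-\alpha_1)(\alpha_2-d_n)\big)\bullet X
$$

for all normalized $X\in K_0$. This has two consequences.

First, taking $\alpha_1=\alpha_2=\bar d_n$ gives $q_0\bullet X\ge-e_n^T\Sigma(X)e_n$. Lemma 6.1 then yields $v(QP)-v_r\le4/r$, so the worst-case gap within this family has the exact order $1/r$. We do not know whether the logarithms in Theorem 6.4 are needed in general.

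Second, the $\tau_i$ take only two values in Example 3.2 and in Theorem 5.1. The two hyperplanes $d_n=\tau_i$ divide the region $0\le d_n\le1$ into three slabs. On each slab, the SDP relaxation with the linearized product of the two bounding inequalities is exact. Thus three subproblems eliminate these gaps, provided that the pieces are kept separate and this product constraint is imposed.
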